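# Weighted Tree Augmentation within 3/2 + ε in Randomized O(m + n log n) Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of making a connected graph 2-edge connected by adding a least weight subset of a given set of edges. Khuller and Thurimella obtained an approximation factor of 2 in $O(m+n\log n)$ time. Smaller factors have since been obtained by solving linear programs or large dynamic programs. We show that for every fixed $\varepsilon>0$ the factor $3/2+\varepsilon$ can be achieved in the same $O(m+n\log n)$ time on a word RAM, by a randomized algorithm that succeeds with probability at least $1-\varepsilon$. A deterministic version runs in $O(m\log n+n\log^2 n)$ time. The hidden constants are doubly exponential in $1/\varepsilon^2$. The same bounds hold for increasing edge connectivity from an odd $k$ to $k+1$, once the tree of minimum cuts is given.

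## 1 Introduction

A connected network can be protected against the failure of any one edge by adding new edges to it. Doing so at least cost is NP-hard, so an algorithm is judged by both its approximation factor and its running time. For arbitrary weights, the factor 2 has so far been beaten only at a large expense in running time. We show that, asymptotically, this expense can be avoided.

**The Weighted Tree Augmentation Problem:** The input is a connected graph $G_0$ on $n$ vertices and a set of further edges, called *links*, with nonnegative weights. We seek a least weight set of links whose addition makes $G_0$ 2-edge connected, and we assume that such a set exists. Let $m$ be the total number of edges and links. We work on a word RAM, and each weight is an integer that fits in a word.

**Our Results:** For every fixed $\varepsilon>0$ we give a randomized algorithm that runs in $O(m+n\log n)$ time and always returns a valid augmentation. With probability at least $1-\varepsilon$, its weight is at most $3/2+\varepsilon$ times the optimum (Theorem 3.3). The same factor is achieved deterministically in $O(m\log n+n\log^2n)$ time. Section 6 extends this to every odd edge connectivity, given the tree of minimum cuts.

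**Significance of the Results:** Theorem 3.4 of [KT93] gives the factor 2 in $O(m+n\log n)$ time. To our knowledge, no factor below 2 was known for arbitrary weights in near-linear time. Our algorithm has the running time of [KT93] and the factor of Traub and Zenklusen [TZ22], whose running time is a polynomial of degree growing with $1/\varepsilon$.

The main new idea is to eliminate the links one weight scale at a time. Up to a small error, everything that cheap links can do for expensive ones is recorded in two numbers on each tree edge, and these numbers can be computed in linear time.

We do not improve on the factor 1.49 known for unrestricted polynomial time [CDKS26], and we do not treat vertex connectivity. Our constant is $2^{2^{O(1/\varepsilon^2)}}$, so the result is an asymptotic one.

**Previous Work:** The problem goes back to Eswaran and Tarjan [ET76]. Frederickson and JáJá [FJ81] obtained the factor 2 in $O(n^2)$ time, and [KT93] reduced the time. Factors below 2 were found for trees of bounded radius [CN13] and for bounded weights [Ad19, FGKS18].

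For arbitrary weights, Traub and Zenklusen obtained $1+\ln2+\varepsilon$ [TZ21] and then $3/2+\varepsilon$ [TZ22]. Their algorithms repeatedly solve a dynamic program whose states are sets of $O(1/\varepsilon)$ links. Cohen-Addad, Drygala, Klein and Svensson [CDKS26] reach 1.49 by randomized rounding of a strong linear program. Alimi, Byrka and Mömke [ABM26] round the cut relaxation within 1.86.

The outer loop of our algorithm, with its witnesses and potential function, is that of [TZ22]. Our contribution is the improvement step (Proposition 3.1).

**Related Work:** Smaller factors are known for unit weights; see for example [CTZ21]. The factor $3/2+\varepsilon$ holds in polynomial time for increasing any edge connectivity by one [TZ23]. For experiments with the algorithms of [TZ23], see [FGJMS24].

We use color coding [AYZ95], shifting [HM85], and a simple kind of representative family [Mo85]. The forest in Lemma 5.6 is a relative of the dependency graphs of [CN13, TZ21]. Cutting an instance of bounded weights into pieces of constant size is an idea from [Ad19].

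## 2 Preliminaries

Contracting the 2-edge connected components of $G_0$ takes linear time and leaves a tree $T$, which we root at a vertex $r$. Let $p(v)$ be the parent of $v$, and let $T_v$ be the set of descendants of $v$, including $v$. Two vertices are *incomparable* if neither is a descendant of the other. We name the tree edge between $v$ and $p(v)$ by its lower end $v$.

If $x$ is an ancestor of $y$, the *vertical path* $(x,y]$ is the set of edges between them. Its *top* is $x$ and its *last edge* is $y$. For a link $\ell$, let $\mathrm{cov}(\ell)$ be the set of edges on the tree path between its ends, and let $\mathrm{top}(\ell)$ be the highest vertex of this path. The path consists of one or two vertical paths, the *legs* of $\ell$. For a set $C$ of links, put $\mathrm{cov}(C)=\bigcup_{\ell\in C}\mathrm{cov}(\ell)$. The valid augmentations are exactly the *covers*, the sets that cover every edge of $T$. A numerical function applied to a set denotes the sum over the set.

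We use three known tools.

- Least common ancestors can be found in constant time after linear preprocessing [HT84].
- On a fixed rooted tree with $n$ vertices, any $s$ operations "mark a vertex" and "find the lowest unmarked ancestor" take $O(n+s)$ time on-line [GT85]. This also gives *suffix minima* of a growing array in constant amortized time. Using a stack, mark each entry when a smaller one is appended. The minimum of a suffix is then its first unmarked entry.
- For constant $K$, one can construct in $O(s\log s)$ time a family of $O(\log s)$ colorings of an $s$-element set with $K$ colors, such that every subset of at most $K$ elements gets distinct colors under one of them [AYZ95, NSS95].

Constants hidden by $O(\cdot)$ may depend on $\varepsilon$.

## 3 Increasing Edge Connectivity from 1 to 2

Let $\varepsilon\le1/2$, and let $OPT$ be the optimal weight. We first run the algorithm of [KT93]. It gives a cover $F_0$ with fewer than $n$ links and weight $\omega\le 2\,OPT$. If $\omega=0$ we are done. Otherwise we discard the links heavier than $\omega$, and give a link of weight $x$ the *cost*
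$$c(\ell)=2\left(\lfloor xn/(\varepsilon\omega)\rfloor+1\right).$$
Costs are positive even integers of size $O(n)$. Multiplied by $\varepsilon\omega/(2n)$, the cost of a link exceeds its weight by at most $\varepsilon\omega/n$. Let $c^*$ be the least cost of a cover. Since a minimal cover has fewer than $n$ links, a cover of cost at most $\alpha c^*$ has weight at most $\alpha(1+2\varepsilon)OPT$. Also $c(F_0)\le3c^*$.

Following [TZ22], we maintain a multiset $F$ of links. Each member has one or two *witnesses*, which are vertical subpaths of its legs, and the witnesses together cover $T$.

To *trim* $F$, order the witnesses by the depth of their tops, highest first, and give each edge to the first witness containing it. Then delete empty witnesses and links that have no witness. A witness that loses an edge also loses all its higher edges. So after trimming, the witnesses form a partition $\mathcal P$ of the edges into vertical paths. One bottom-up pass trims $F$ in $O(n+|F|)$ time.

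The *prize* $w(P)$ of a witness $P$ of $\ell$ is $c(\ell)$ divided by the number of witnesses of $\ell$. Thus $w(\mathcal P)=c(F)$. Put $\bar c=\frac32c$ and
$$\mathrm{gain}(C)=w(\{P\in\mathcal P:P\subseteq\mathrm{cov}(C)\})-\bar c(C).$$
Sections 4 and 5 prove the following.

**Proposition 3.1** *For every integer $q\ge4$ there are a constant $K$ and a randomized $O(m+n\log n)$ time algorithm that finds a set $C$ of links with $\mathrm{gain}(C)\ge0$ such that, for every set $C^*$ of links,*
$$(K+1)\,\mathbb E[\mathrm{gain}(C)]\ \ge\ \mathrm{gain}(C^*)-\frac{18}{q}\bigl(\bar c(C^*)+w(\mathcal P)\bigr).$$
*The same bound can be achieved deterministically in $O(m\log n+n\log^2n)$ time.*

**Algorithm** *Improve Cover*
**Input:** The tree $T$, the links, and the cover $F_0$.
**Output:** A cover.

1. Let $F=F_0$, with the legs as witnesses, and trim. Let $q=\lceil108/\varepsilon\rceil$.
2. Repeat $t=\lceil5(K+1)/\varepsilon^2\rceil$ times:
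   - (a) Find $C$ by Proposition 3.1.
   - (b) Delete the witnesses contained in $\mathrm{cov}(C)$. Add the links of $C$ to $F$, with their legs as witnesses, and trim.
3. Return the cheapest $F$ seen.

Let $\Phi$ be the sum over the members of $F$ of $c(\ell)$ if $\ell$ has one witness, and of $\frac32c(\ell)$ if it has two.

**Lemma 3.2** ([TZ22]) *The set $F$ is always a cover, and each round decreases $\Phi$ by at least $\mathrm{gain}(C)$.*

*Proof:* The new witnesses cover the deleted ones. Deleting a witness of $\ell$ lowers $\Phi$ by $c(\ell)/2$ if another remains, and by $c(\ell)$ otherwise. In both cases this is at least its prize. Adding $C$ raises $\Phi$ by at most $\bar c(C)$, and trimming does not raise it. □

**Theorem 3.3** *For every fixed $\varepsilon>0$ there is a randomized $O(m+n\log n)$ time algorithm that augments a connected graph to a 2-edge connected graph and, with probability at least $1-\varepsilon$, uses weight at most $(3/2+\varepsilon)OPT$. A deterministic algorithm achieves this factor in $O(m\log n+n\log^2n)$ time.*

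*Proof:* The number of rounds is constant, which gives the time bounds. Throughout, $c(F)\le\Phi\le\frac92c^*$. Let $C^*$ be a cheapest cover. Then $\mathrm{gain}(C^*)=c(F)-\frac32c^*$ and $\bar c(C^*)+w(\mathcal P)\le6c^*$.

Call a round *bad* if it starts with $c(F)>(\frac32+2\varepsilon)c^*$. The expected gain in a bad round is at least $\varepsilon c^*/(K+1)$, and no gain is negative. If all rounds are bad with probability $\pi$, then
$$t\pi\varepsilon c^*/(K+1)\le\tfrac92c^*,$$
so $\pi\le\varepsilon$. In the deterministic version this forces $\pi=0$.

If some round is not bad, the output has weight at most $(\frac32+2\varepsilon)(1+2\varepsilon)OPT\le(\frac32+7\varepsilon)OPT$. Replace $\varepsilon$ by $\varepsilon/7$. □

## 4 Finding a Set of Large Gain

We use the constants
$$\Delta=650q,\qquad \beta=\Delta q,\qquad B=2^\beta,\qquad M=5qB,\qquad K=5M.$$
Note that $\Delta B=26K$.

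For $\theta\in\{0,\dots,\beta-1\}$, put $\eta_j=2^\theta B^{j-1}$. A link or a path of $\mathcal P$ has *level* $j$ if its value $\bar c(\ell)$ or $w(P)$ is greater than $\eta_j$ and at most $\eta_{j+1}$. We then write $\eta(\ell)$ or $\eta(P)$ for $\eta_j$. The levels are $0,\dots,J-1$ with $J=O(\log n)$, and they can be found by table lookup. Let $m_j$ be the number of links of level $j$. For links and paths of level $j$ we round as follows:
$$\hat c(\ell)=\eta_j\bigl(\lceil\bar c(\ell)/\eta_j\rceil+2\Delta\bigr),\qquad \hat w(P)=\eta_j\max\bigl(0,\lfloor w(P)/\eta_j\rfloor-2\Delta\bigr).$$

The levels below $j$ will be summarized by two numbers on each edge $v$. The *bonus* $\tau_j(v)$ is earned if $v$ is covered by a link. The *rent* $\rho_j(v)$ is the price of having $v$ covered by lower levels. We call $\tau_j,\rho_j$ *admissible* if their values are nonnegative multiples of $\eta_j$ and $\tau_j(v)\le B\eta_j$ for all $v$.

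A *$j$-pair* $(C,\mathcal Q)$ consists of a set of links and a set of paths of $\mathcal P$, all of level at least $j$. Its worth is
$$g_j(C,\mathcal Q)=\tau_j(\mathrm{cov}(C))+\sum_{P\in\mathcal Q}\bigl(\hat w(P)-\rho_j(P\setminus\mathrm{cov}(C))\bigr)-\hat c(C).$$
We write $C^0,\mathcal Q^0$ for the members of level $j$ and $C^+,\mathcal Q^+$ for the others, and we put $N=|C^+|+|\mathcal Q^+|$. Section 5 proves the following lemma.

**Lemma 4.1** *Given admissible $\tau_j,\rho_j$, a randomized algorithm computes in $O(n+m_j)$ time admissible $\tau_{j+1},\rho_{j+1}$ and a number $\gamma_j\ge0$ with the following properties.*

*(a) Every $(j+1)$-pair $(C^+,\mathcal Q^+)$ can be extended, by links of level $j$ and by paths of level $j$ with $\hat w>0$, to a $j$-pair satisfying*
$$g_j(C,\mathcal Q)\ge g_{j+1}(C^+,\mathcal Q^+)+\gamma_j-\Delta\eta_{j+1}N.$$
*Given $\mathrm{cov}(C^+)$ and $\mathcal Q^+$, this takes $O(n+m_j)$ time.*

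*(b) Every $j$-pair $(C,\mathcal Q)$ fixed in advance satisfies*
$$\begin{aligned}\mathbb E\bigl[g_{j+1}(C^+,\mathcal Q^+)+(K+1)\gamma_j\bigr]\ \ge\ & g_j(C,\mathcal Q)-\Delta\eta_{j+1}N-3\eta_j(|C^0|+|\mathcal Q^0|)\\&-\tfrac4q\bigl(\hat c(C^0)+\hat w(\mathcal Q^0)\bigr).\end{aligned}$$

*The algorithm can be made deterministic at the expense of a factor $O(\log n)$ in time.*

**Algorithm** *Find Gain*
**Input:** The links with costs $\bar c$, and the partition $\mathcal P$ with prizes $w$.
**Output:** A set $C$ of links.

1. Choose $\theta$ uniformly. On every edge let $\tau_0=0$ and $\rho_0=\max_Pw(P)$.
2. For $j=0,\dots,J-1$, compute $\tau_{j+1},\rho_{j+1}$ by Lemma 4.1.
3. Starting with the empty $J$-pair, apply Lemma 4.1(a) for $j=J-1,\dots,0$. Return the links of the resulting 0-pair $(C,\mathcal Q)$.

*Proof of Proposition 3.1:* The set of covered edges can be updated in $O(n+m_j)$ time at level $j$. So the total time is $\sum_jO(n+m_j)=O(m+n\log n)$.

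A link or path of level $i$ is counted in $N$ at the levels $j<i$, and $\sum_{j<i}\eta_{j+1}\le2\eta_i$. Hence (a) gives
$$g_0(C,\mathcal Q)+2\Delta\bigl(\eta(C)+\eta(\mathcal Q)\bigr)\ge\sum_j\gamma_j.$$
We have $\hat c(\ell)-2\Delta\eta(\ell)\ge\bar c(\ell)$. For $P\in\mathcal Q$ we have $\hat w(P)+2\Delta\eta(P)\le w(P)$, and if $P$ is not covered by $C$ its rent is at least $w(P)$. So the left side is at most $\mathrm{gain}(C)$, and $\mathrm{gain}(C)\ge\sum_j\gamma_j\ge0$.

Let $\mathcal Q^*$ be the set of paths covered by $C^*$. Put $V=\bar c(C^*)+w(\mathcal P)$ and $H=\eta(C^*)+\eta(\mathcal Q^*)$. Then
$$g_0(C^*,\mathcal Q^*)\ge\mathrm{gain}(C^*)-(2\Delta+1)H.$$
Fix $\theta$. For each $j$, apply (b) to the members of $(C^*,\mathcal Q^*)$ of level at least $j$, conditioning on the earlier random choices. Summing over $j$,
$$\begin{aligned}(K+1)\,\mathbb E\sum_j\gamma_j&\ge g_0(C^*,\mathcal Q^*)-(2\Delta+3)H-\tfrac4q\bigl(V+(2\Delta+1)H\bigr)\\&\ge\mathrm{gain}(C^*)-4V/q-7\Delta H.\end{aligned}$$
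For a link or path of value $x$, the number $\eta(\cdot)$ runs through the $\beta$ largest powers of two below $x$ as $\theta$ varies. So the average of $H$ is at most $2V/\beta$, and the average of $7\Delta H$ is at most $14V/q$. This proves the bound. The deterministic version tries every $\theta$ and keeps the best result. □

## 5 Eliminating One Level

Fix $j$ and take $\eta_j$ as the unit, so that $\eta_{j+1}=B$. Write $\tau,\rho,\gamma$ for $\tau_j,\rho_j,\gamma_j$. Links and paths of level $j$ are *small*, and those of higher level are *large*. The cost of a link now means $\hat c$. All numbers are integers. A small link costs between 1 and $2B$, and a small path has $\hat w\le B$. Let $P(v)$ be the path of $\mathcal P$ containing the edge $v$, and let $P(r)$ be empty.

**Coins and items.** Put $\tau(v)$ *edge coins* on each edge $v$. Put $\hat w(P)$ *coins of $P$* on the last edge of each small path $P$. Every edge holds at most $2B$ coins. All coins are initially *live*.

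For each edge $v$ of a small path $P$ and each integer $x$ with $\rho(v)\le x\le B$, form a *lease* of cost $x+1$. It covers the longest subpath of $P$ that starts with the edge $v$, goes downward, and has rent at most $x$. This subpath is its only leg.

Small links and leases are called *objects*. There are $O(n+m_j)$ of them. A link *touches* all coins on the edges it covers. A lease touches those that are not edge coins.

An *item* consists of an object $o$ (its *root*), some coins touched by $o$, and any number of items (its *children*) whose tops lie in $\mathrm{cov}(o)$. The *top* of the item is the top of $o$. No coin may occur twice in an item. Objects may be repeated, and are paid for each time. The *cost* of an item is the total cost of its objects, and its *value* is its number of coins minus its cost. An item with top $u$ is *closed* if it holds no coin of $P(u)$. An item is live if all its coins are.

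**Observation 5.1** *The objects of an item with top $u$ cover a subtree whose highest vertex is $u$. If the item holds a coin of $P$, they therefore cover all edges of $P$ below $u$. This is all of $P$ unless $P=P(u)$.*

**Patterns.** Let $h$ color the coins with $K$ colors. An *$h$-item* is an item of cost at most $K$ whose coins have distinct colors. Its *type* consists of its set of colors and its cost.

A *pattern* for $h$ specifies an object, some coins touched by the object, and a multiset of types for each leg. All colors involved must be distinct, and the total cost must be at most $K$. The pattern is *realizable* if its coins are live and, for each listed type, some live $h$-item of that type has its top in the corresponding leg. To *realize* it, we choose each such child with its top as low as possible in the leg. The result is a live $h$-item.

Step 3 below produces a collection of *canonical* items. We combine them in two ways. In both, the value of a combination is the sum of the values of its items.

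**Bundles.** Let $u$ be a proper ancestor of $v$. A *bundle from $u$ to $v$* is a possibly empty set of canonical items for one coloring, with nonempty and disjoint color sets. Their tops must be among the vertices on the path from $u$ to $p(v)$, and their coins must avoid $T_v$. A bundle has at most $K$ coins.

**Runs.** Number the vertices of a large path $0,1,\dots,s$ from the top. For $1\le a<b<s$, an *atom on $(a,b]$* is a canonical item with the following properties. Its root is a link with top $a$ that covers $(a,b]$ but not the edge $b+1$, and its coins avoid $T_{b+1}$.

A *run from $a_1$ to $b_k$* is a sequence of atoms on $(a_1,b_1],\dots,(a_k,b_k]$ for one coloring, with disjoint color sets and total cost at most $K$, such that
$$a_1\le a_i\le b_{i-1}<b_i\qquad(i=2,\dots,k).$$

**Algorithm** *Eliminate Level*
**Input:** The small links, the small and large paths, and $\tau,\rho$.
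**Output:** $\tau_{j+1}$, $\rho_{j+1}$ and $\gamma$.

1. Consider the small links in turn. If $\ell$ touches more than $\hat c(\ell)$ live coins that are not coins of $P(\mathrm{top}(\ell))$, *buy* the item formed by $\ell$ and all these coins. The coins of a bought item die. From now on, patterns use only coins that survive this step.
2. Choose $\lceil qe^K\rceil$ independent uniform colorings. For each coloring $h$, keep buying live $h$-items of positive value whose colors differ from those of all coins of $P(u)$, where $u$ is the top of the item, until none is left. Let $\gamma$ be the total value bought in Steps 1 and 2.
3. For each coloring, realize every realizable pattern once. The results are the canonical items. Let $\lambda(v)$ be the number of live coins on $v$.
4. Let $D(r)=0$ and
$$D(v)=\lambda(v)+\max\{D(u)+\mathrm{value}(X):X\text{ is a bundle from }u\text{ to }v\}.$$
5. On each large path let $R(0)=0$. Let $R'(b)$ be the minimum of $R(b)$ and of $R(a)+\max(0,-\mathrm{value}(X))$ over all $a$ and all runs $X$ from $a$ to $b$. For $i>0$, let $R(i)$ be the minimum of
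   - (a) $R'(i-1)+\rho(i)$, and
   - (b) $R'(b)+\hat c(\ell)$, over all $b<i$ and all small links $\ell$ covering $(b,i]$.
6. Put $\bar R(i)=\max_{i'\le i}R(i')$ and
$$\tau_{j+1}(v)=B\left(\left\lfloor\tfrac{D(v)}B\right\rfloor-\left\lfloor\tfrac{D(p(v))}B\right\rfloor\right),\qquad \rho_{j+1}(i)=B\left(\left\lfloor\tfrac{\bar R(i)}B\right\rfloor-\left\lfloor\tfrac{\bar R(i-1)}B\right\rfloor\right).$$
   Off the large paths, let $\rho_{j+1}=0$.

The deterministic version uses in Step 2 the $O(\log n)$ colorings of Section 2.

Every bought item is closed, has value at least 1, and costs at most $K$. Hence at most $(K+1)\gamma$ coins die. Also
$$\lambda(v)\le D(v)-D(p(v))\le\lambda(v)+K.\tag{1}$$
It follows that $0\le\tau_{j+1}(v)\le K+3B\le B^2$, so the output is admissible.

For each $D(v)$ we record a choice attaining the maximum, called a *step* from $u$ to $v$. It consists of the bundle and the live coins on $v$. Its value $D(v)-D(u)$ lies between 0 and $2K$.

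Likewise, each $R(i)$ with $i>0$ is attained by a step from some $a$ to $i$. This step consists of an optional run, followed by either one rented edge or one link without coins. It has at most $K$ coins, and $R(a)\le R(i)$. Its cost and rent, minus its number of coins, total at most $R(i)-R(a)$.

**Observation 5.2** *If small links of total cost $\kappa$ cover a subpath $(a,i]$ of a large path, then $R(i)\le R(a)+\kappa$. If a step goes from $a$ to $i$ and $a\le x<i$, then $R(x)\le R(a)+2K$. Consequently $R(x)\le R(y)+2K$ whenever $x\le y$.*

*Proof:* The first claim follows by repeated use of 5(b). For the second, the links of the step cover $(a,x]$ and cost at most $K+2B$. For the third, follow the steps back from $y$ until reaching some $a\le x$. Then $R(a)\le R(y)$, and the second claim applies. □

**Observation 5.3** *Let $A$ be an $h$-item that is live after Step 2, where $h$ is a chosen coloring. Suppose that the coins at its root avoid $T_v$, and that the tops of its children are incomparable with $v$. Then some canonical item for $h$ has the same root and type as $A$ and has no coin in $T_v$.*

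*Proof:* Take the canonical item of the pattern described by $A$. A child with top $x$ is replaced by one with top in $T_x$, and $T_x$ is disjoint from $T_v$. □

**Lemma 5.4** *The algorithm can be implemented in $O(n+m_j)$ time per coloring.*

*Proof:* The leases are found by scanning each small path once for each rent bound.

*Step 1.* Mark the edges without live coins, and list the live coins of a link by ancestor queries. Either the link touches at most $3B$ live coins, or it is bought and all but at most $B$ of them die. So the step takes linear time. Afterwards every object touches at most $3B$ live coins, and therefore has a constant number of patterns.

*Steps 2 and 3.* Keep a list of patterns for each top and type. For each type, mark the vertices whose list is empty.

A call to realize a pattern first checks that its coins are live, and fails if they are not. For each listed type, it finds the lowest unmarked vertex of the leg and recursively tries the first pattern in that vertex's list. It repeats this until it obtains a child, and fails if no unmarked vertex remains. A pattern that fails is deleted from its list.

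Coins never revive, and a child costs less than its parent item. By induction on cost, a call therefore succeeds exactly when its pattern is realizable, and it then finds the lowest possible children. Step 2 makes calls for each eligible top and type until the list is empty. Step 3 makes one call per remaining pattern.

Each pattern fails at most once. There is at most one successful outermost call per coin in Step 2, and one per pattern in Step 3. Charge every other successful call to the nearest enclosing call that fails or is outermost. The calls charged to one call build items of total cost at most $K$, so there are at most $K$ of them. The total time is linear.

*Step 4.* We first show how to reduce a nonempty family of items, each with at most $K$ coins, to at most $K+1$ *representatives*. We require that, for every $v$, if the coins of some member avoid $T_v$, then so do those of some representative.

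Keep any member $A$. For each location $z$ of a coin of $A$, also keep a member that minimizes the greatest depth of a common ancestor of $z$ and one of its coins. If $A$ has a coin at $z\in T_v$, then a member avoids $T_v$ exactly when this depth is less than the depth of $v$. So the requirement holds, and the reduction takes time linear in the size of the family.

Now process $T$ from the root. For each vertex $x$, each type with a nonempty color set, and each integer $d$ with $D(x)-K\le d\le D(x)$, keep representatives of the following family: the canonical items of that type whose top $u$ is $x$ or an ancestor of $x$ and satisfies $D(u)\ge d$. By (1), this family consists of items with top $x$ and, if $d\le D(p(x))$, of a family already represented at $p(x)$.

Let $v$ be a child of $x$. Only starts $u$ with $D(u)\ge D(x)-K$ can attain the maximum in Step 4. So we try every $d$ and every set of types with disjoint colors whose families each have a representative avoiding $T_v$. We maximize $d$ plus the total value. This takes constant time per vertex.

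*Step 5.* A bottom-up pass finds, for each edge and each cost up to $2B$, the highest top of a small link of that cost covering the edge. Then 5(b) reduces to a constant number of suffix minima of $R'$. A canonical item with top $u$ can be an atom only on $P(u)$, and least common ancestors determine its interval.

We process a large path from the top. The *label* of a run starting at $a$ is $R(a)$. For each end $b$, each type, and each residue of the label modulo $8K+1$, we keep a run with the smallest start.

To find the runs ending at $b$, consider each atom on an interval $(a',b]$. It is a run by itself. In addition, for each compatible type and each residue, a suffix minimum query finds the kept run of smallest start among those ending in $a',\dots,b-1$. If its start is at most $a'$, we append the atom to it.

By Observation 5.2, the label of a run ending at $b'$ is within $2K$ of $R(b')$. For $a'\le b'<b$, the number $R(b')$ is within $2K$ of $R(a')$. So any two runs that we compare have equal labels, since their residues agree. By induction on $b$, for every run there is a kept run with the same end, type and label, and with a start that is no larger. Hence $R'$ is computed correctly in linear time. □

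For the remaining two lemmas, consider a $(j+1)$-pair $(C^+,\mathcal Q^+)$ and put $S=\mathrm{cov}(C^+)$. Partition $S$ into vertical paths by continuing each edge into one child edge in $S$ whenever there is one. We call these paths *free segments*. Each ends at an end of a link of $C^+$, so there are at most $2N$.

A *gap* is a maximal subpath of $P\setminus S$ for some $P\in\mathcal Q^+$. It ends at the bottom of $P$ or at the top of a link of $C^+$, so there are at most $N$ gaps. Free segments and gaps are together called *segments*. They are pairwise edge-disjoint. Define
$$\Psi=\sum_{\text{free }(x,y]}\bigl(D(y)-D(x)\bigr)-\sum_{\text{gaps }(x,y]}\bigl(R(y)-R(x)\bigr)+\hat w(\mathcal Q^+)-\hat c(C^+).$$
The sums in Step 6 telescope, and $R\le\bar R\le R+2K$ by Observation 5.2. Therefore
$$|g_{j+1}(C^+,\mathcal Q^+)-\Psi|\le2NB+N(B+2K)\le5KN.\tag{2}$$

**Lemma 5.5** *Property (a) of Lemma 4.1 holds.*

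*Proof:* We gather objects, rented edges and coins, and track the *balance*, which is the number of coins minus the costs and rents. Start with the bought items, whose balance is $\gamma$. On each segment $(x,y]$, follow the steps back from $y$ until one starts at or above $x$. Use the steps of $D$ on a free segment and those of $R$ on a gap. We then make three corrections.

First, suppose the highest step starts strictly above $x$. On a free segment, discard it, which leaves a balance of at least $D(y)-D(x)-2K$. On a gap, keep it without its coins. By Observation 5.2, the balance is then at least $-(R(y)-R(x))-3K$.

Second, we make the coins distinct. The coins of a step from $u$ to $v$ lie in its *region*: the proper descendants of $u$ that are not proper descendants of $v$. Steps on one segment have disjoint regions. Call a step inside a segment *spoiled* if its region contains the last edge of another segment.

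Unspoiled steps have disjoint regions. To see this, suppose that steps from $u$ to $v$ and from $u'$ to $v'$, on different segments, have intersecting regions. We may assume $u'\in T_u$, and then $u'\notin T_v$. The second segment does not contain the edge $v$, so its last edge lies below $u$ and outside $T_v$. Thus the first step is spoiled.

To count spoiled steps, take the union of the paths from $r$ to the bottoms of all segments. This tree has at most $3N$ leaves, so at most $6N$ of its edges descend directly from a vertex with several children. Every spoiled step passes along such an edge. So at most $6N$ steps are spoiled. Discard those on free segments, and keep those on gaps without their coins. This loses at most $12KN$. The remaining coins of the steps are distinct. They are live, so they also differ from the bought coins.

Third, on each free segment $(x,y]$ give up the coins of $P(x)$. This loses at most $B$ per segment.

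Let $C^0$ be the set of small links gathered, and let $\mathcal Q^0$ be the set of paths of which we still hold a coin. Every edge coin we hold lies in $\mathrm{cov}(C)$, and every gap is covered by links and rented edges.

Every $P\in\mathcal Q^0$ is covered by $C$ and the gathered leases. For coins from bought items and atoms, which are closed, this is Observation 5.1. For a coin gathered on a free segment $(x,y]$ we have $P\ne P(x)$. If the coin lies on the segment, the segment contains $P$. Otherwise it belongs to an item, whose objects cover the part of $P$ below its top, and the segment covers any part above.

A lease costs more than its rent. So $g_j(C,\mathcal Q)$ is at least the balance plus $\hat w(\mathcal Q^+)-\hat c(C^+)$. This gives
$$g_j(C,\mathcal Q)\ge\gamma+\Psi-2N(2K+B)-3KN-12KN\ge\gamma+\Psi-21KN.$$
Now apply (2) and $26K=\Delta B$. Only $O(n)$ steps and bought items are involved, and each has a constant number of objects. A spoiled step is recognized by counting segment bottoms in subtrees. So the time is linear. □

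**Lemma 5.6** *Property (b) of Lemma 4.1 holds.*

*Proof:* We cut the small part of $(C,\mathcal Q)$ into items of bounded size. We then show that each is accounted for by $D$, by $R$, or by the purchases in Step 2. All cuts are chosen independently of the colorings.

*The objects.* We may remove from $\mathcal Q^0$ every path whose term in $g_j$ is negative. A *stretch* is a maximal subpath of $P\setminus\mathrm{cov}(C)$ for some $P\in\mathcal Q^0$. Counting as for gaps, their number $\sigma$ is at most $|C|+|\mathcal Q^0|$.

A stretch has rent at most $B$, so it is an initial part of a lease whose cost is that rent plus 1. We treat the stretch as an object of this cost that covers only its own edges. Whenever an actual item is needed, we substitute the lease. Let $\mathcal O$ consist of $C^0$ and the stretches.

Let $Z$ be the set of coins that survive Step 1, lie outside $S$, and are either edge coins on $\mathrm{cov}(C)$ or coins of paths in $\mathcal Q^0$. Assign each to an object of $\mathcal O$ touching it, giving all coins of one path to the same object.

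The *size* of an object is its cost plus its number of assigned coins. This is at most $5B\le M$. After Step 1, a link touches no more edge coins than its cost. So the total size $W$ satisfies
$$W\le2\bigl(\hat c(C^0)+\hat w(\mathcal Q^0)\bigr)+\sigma.\tag{3}$$

*The pieces.* Call a path *open* if it belongs to $\mathcal Q^0$ and its last edge is outside $S$. If an object has top $u$, the path $P(u)$ is open, and some object of $\mathcal O$ covers the edge $u$, choose one such object as its parent. A parent has a strictly higher top, so this defines a forest.

Process the forest bottom-up. At an object $o$, take the remaining subtrees of its children one at a time. Whenever those taken and not yet detached have total size greater than $M$, detach them and place them under a copy of $o$ without coins. Make this item closed by removing the at most $B$ coins of $P(\mathrm{top}(o))$.

By induction, what remains at each object has size at most $2M$, and each detached item has size at most $4M$. Call the detached items and the items remaining at the roots *pieces*. Let $\mathrm{val}(A)$ be the value of a piece $A$ counting only the coins that are live after Step 2, and let $Z'$ be the live part of $Z$. At most $W/M$ items are detached, so
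$$\sum_A\mathrm{val}(A)\ge|Z'|-\mathrm{cost}(\mathcal O)-3BW/M.\tag{4}$$

Below we attach to pieces, or to groups of pieces, *test sets* of at most $K$ coins. A test set *passes* if some chosen coloring gives its coins distinct colors. One random coloring does so with probability at least $K!/K^K\ge e^{-K}$. Hence a test set fails with probability at most $e^{-q}\le1/q$. In the deterministic version it never fails. Let $Y$ be the total number of coins of $Z$ in pieces and groups whose test sets fail. Then $\mathbb E[Y]\le W/q$. We write $Y=Y_1+Y_2+Y_3$ according to the three cases below.

*Case 1: pieces that are not closed.* Such a piece remains at a root of the forest, and $P(u)$ is open for its top $u$. Since its root has no parent, no object of $\mathcal O$ covers the edge $u$. Hence $u\in S$. Distinct pieces of this kind have distinct tops, since each holds the coins of $P(u)$. Moreover, $P(\mathrm{top}(o))$ is open for every object $o$ in such a piece.

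Let $A_1,\dots,A_k$ be these pieces on a free segment $(x,y]$, with tops $u_1,\dots,u_k$ in downward order. For $i<k$, let $v_i$ be the highest edge of $(u_i,u_{i+1}]$ not covered by $A_i$. It exists because no object of $\mathcal O$ covers $u_{i+1}$. By Observation 5.1, $A_i$ covers nothing in $T_{v_i}$.

The edges of $(u_i,p(v_i)]$ lie in $S$, so $A_i$ covers them by links. Add to these links the coins on those edges that survived Step 1. None is a coin of an open path, so each link receives at most as many as its cost. The enlarged piece therefore has at most $2M$ coins. They form its test set.

Suppose the test set passes. Remove the dead coins, and split the enlarged piece into items by making a root of every object whose top is on the path from $u_i$ to $p(v_i)$. The children of these roots have tops incomparable with $v_i$. Replace each item by a canonical one using Observation 5.3, and omit those without coins. We obtain a bundle from $u_i$ to $v_i$, which shows that
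$$D(v_i)-D(u_i)\ge\lambda((u_i,v_i])+\mathrm{val}(A_i).$$
If the test set fails, (1) gives the same inequality with an error of at most the number of coins of $Z$ in $A_i$.

The paths $(u_i,v_i]$ are disjoint, and $\mathrm{val}(A_k)\le K$. Using (1) on the other edges and summing over all free segments, we get
$$\sum_{\text{free }(x,y]}\bigl(D(y)-D(x)\bigr)\ge\lambda(S)+\sum_{\text{Case 1}}\mathrm{val}(A)-2KN-Y_1.\tag{5}$$

*Case 2: pieces used to cover gaps.* For a gap $(x,y]$, take a minimal subset $\ell_1,\dots,\ell_k$ of $C^0$ covering the edges of the gap that lie in $\mathrm{cov}(C)$. Let $\ell_i$ meet the gap in $(a_i,b_i]$. By minimality, we can order the links so that both $a_i$ and $b_i$ increase strictly, and then $b_i<a_{i+2}$.

For $1<i<k$ we have $x<a_i<b_i<y$. So $\ell_i$ has top $a_i$ and does not cover the edge $b_i+1$. Since $P(a_i)$ is large, $\ell_i$ is a root of the forest and its piece is closed. A link can play this role for only one gap. The tops of its children are edges of small paths, so they are incomparable with $b_i+1$.

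Call $\ell_1$ and $\ell_k$ *separators*. Scan the other links in order, adding their pieces to a current *group*. End the group at $\ell_i$ if $a_{i+1}>b_i$ or $i=k-1$. Otherwise, if its size exceeds $M$, end it and declare $\ell_{i+1}$ a separator, which the scan skips. Every group has size at most $3M$. Over all gaps there are at most $2N+W/M$ separators.

A group covers an interval $(a,b]$ of the gap. It becomes one closed item if each of its pieces is made a child of the preceding root. Its coins form its test set.

If the test set passes, the group has $\mathrm{val}\le0$, since otherwise Step 2 would not have stopped. Observation 5.3 turns its pieces, without their dead coins, into a run from $a$ to $b$ of this value. Thus $R'(b)\le R(a)-\mathrm{val}$. If the test set fails, Observation 5.2 gives the same inequality with an error of at most the number of coins in the group.

Each group is followed by at least one edge of the gap that lies in no group's interval. Edges outside these intervals are either covered by separators or outside $\mathrm{cov}(C)$. We pass over them using 5(b) and 5(a). By minimality, no separator extends to both sides of a group, so each is used at most once. Put $\rho^+=\sum_{P\in\mathcal Q^+}\rho(P\setminus\mathrm{cov}(C))$. Summing over all gaps,
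$$\sum_{\text{gaps }(x,y]}\bigl(R(y)-R(x)\bigr)\le\rho^+-\sum_{\text{in groups}}\mathrm{val}(A)+2B\left(2N+\frac WM\right)+Y_2.\tag{6}$$

*Case 3: all other pieces.* These are closed. The test set of such a piece with top $u$ consists of its coins and all coins of $P(u)$, at most $4M+B\le K$ in total. If it passes, then $\mathrm{val}(A)\le0$, again because Step 2 stopped. So
$$\sum_{\text{Case 3}}\mathrm{val}(A)\le Y_3.\tag{7}$$

*Conclusion.* Combining (4)–(7) and using $5B/M=1/q$, we get
$$\Psi\ge\lambda(S)+|Z'|-\mathrm{cost}(\mathcal O)-\rho^++\hat w(\mathcal Q^+)-\hat c(C^+)-3KN-W/q-Y.$$
On the other hand,
$$g_j(C,\mathcal Q)=\tau(\mathrm{cov}(C))+\hat w(\mathcal Q^0)-\mathrm{cost}(\mathcal O)+\sigma-\rho^++\hat w(\mathcal Q^+)-\hat c(C^+).$$
Each coin counted by the first two terms is dead, or is live and on $S$, or belongs to $Z'$. At most $(K+1)\gamma$ coins are dead. Hence
$$\mathbb E[\Psi+(K+1)\gamma]\ge g_j(C,\mathcal Q)-\sigma-3KN-2W/q.$$
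Now apply (2), (3) and $\sigma\le N+|C^0|+|\mathcal Q^0|$. The coefficient of $\sigma$ is $1+2/q\le3$, and that of $N$ is at most $8K+3\le\Delta B$. This is (b). □

Lemmas 5.4, 5.5 and 5.6 prove Lemma 4.1, and with it Proposition 3.1 and Theorem 3.3. All constants are at most $2^{O(K^2)}$, and $K=2^{O(1/\varepsilon^2)}$, where these two uses of $O(\cdot)$ hide only absolute constants.

## 6 Increasing Edge Connectivity from k to k+1 (for odd k)

Suppose the edge connectivity $k$ of $G_0$ is odd. Then there is a tree with $O(n)$ vertices, and a map from the vertices of $G_0$ to it, under which the tree edges represent exactly the minimum cuts of $G_0$ [DKL76]. This representation can be built in $O(m\log^3n)$ time with high probability, or deterministically in $m^{1+o(1)}$ time [HHS24].

**Theorem 6.1** *Let $G_0$ have odd edge connectivity $k$, and let its tree of minimum cuts be given. For every fixed $\varepsilon>0$, the guarantees and running times of Theorem 3.3 hold for augmenting $G_0$ to edge connectivity $k+1$.*

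*Proof:* We use the reduction of [KT93, Section 6]. Map the ends of each link to the tree. A set of links makes $G_0$ $(k+1)$-edge connected exactly when it crosses every minimum cut, that is, when its image covers every tree edge. Apply Theorem 3.3. □
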